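# A Sharp Interaction Threshold for Gradient Dynamics in Linear Quadratic Games over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Taha, Rokade and Parise proved that projected gradient play in a linear quadratic game with random links and random participation converges almost surely to the Nash equilibrium of the expected game. Their theorem requires a bound on the spectral norm of the expected network. This paper determines, for every expected network, how far that hypothesis can be relaxed. We introduce an index $\kappa_*$ that ignores all strongly connected components in which influence is reciprocal. If $\kappa_*<1$, play converges almost surely to an equilibrium for almost every linear cost term, even when equilibria are not unique. If $\kappa_*>1$, there are games over the same random network in which, for an open set of linear cost terms, play stays away from all equilibria with probability arbitrarily close to one. For undirected expected networks and polytopic strategy sets, convergence holds for all cost parameters and every interaction strength.

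## I. INTRODUCTION

Sellers in an online market, users of a communication system and contributors to a public good all adjust their decisions in response to a changing set of neighbors. A simple model of this adjustment is gradient play, in which each agent who is present takes a small step that lowers their current cost.

Al Taha, Rokade and Parise [1] showed that such agents learn the equilibrium of the game played over the expected network, provided that network effects are weak. Many applications involve strong network effects and several equilibria. It is therefore natural to ask how strong the interactions on a given network can be before learning fails. In this paper, we answer this question for linear quadratic games.

### A. Main contributions

We define an index $\kappa_*$ from the expected network, the interaction strength and the curvature of each agent's cost. The hypothesis of [1] implies $\kappa_*<1$. On undirected or acyclic networks, $\kappa_*=0$ at every interaction strength. We prove three results.

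1. If $\kappa_*<1$, gradient play converges almost surely to a Nash equilibrium for almost every linear cost term. Under the hypothesis of [1], no cost term is excluded (Theorem III.2).
2. For reciprocal networks, polytopic strategy sets and independent stages, convergence to a single equilibrium holds for all cost parameters (Theorem III.3).
3. The threshold is sharp on every network, for both complements and substitutes. Whenever $\kappa_*>1$, convergence fails robustly in some game with vector strategies over that network (Theorem IV.1).

### B. Related works

For *gradient play with random links and participation*, the strongest earlier result known to us is [2]. It extends [1] to smooth costs and provides rates, but assumes strong monotonicity and hence a unique equilibrium.

In *static games*, two mechanisms for convergence are classical. One is weighted monotonicity [3], or diagonal stability [4], which is also the hypothesis of recent work on linear-threshold networks [5]. The other is a potential function, as on undirected networks [6]. Closest to this paper, Bayer, Kozics and Szőke [7] prove convergence of scalar best-response dynamics on directed networks that can be rescaled to be symmetric or weakly coupled. Our sufficient condition combines these mechanisms across components. The main novelty is the converse: once vector strategies are allowed, they are the only mechanisms that work for all games on a network, boundary cases aside.

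From *stochastic approximation* we use the ODE method [8], [9]. For potential games it yields convergence to the set of equilibria. Convergence to a single point in constrained nonconvex problems is more delicate; [10] obtains it for a modified iteration through the Kurdyka–Łojasiewicz inequality. Theorem III.3 treats the unmodified iteration under square summability alone. The convergence results for strategic complements in [11], [12] rely on an order structure that general strategy sets lack.

Our counterexamples use the idea, familiar in physics [13], that nonreciprocal coupling can turn a circle of equilibria into a rotation. To realize it on an arbitrary network, we combine a form of the duality in [4] with an inequality of Fiedler [14].

### C. Paper organization

Section II recalls the model. Sections III and IV treat games below and above the threshold. Section V gives examples and Section VI concludes. Proofs are collected in the Appendix.

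### D. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The principal submatrix of $W$ indexed by $T$ is $W_T$. For a closed convex set $\mathcal X$, $\Pi_{\mathcal X}$ is the projection and $N_{\mathcal X}(x)$ is the normal cone at $x$. The imaginary unit is $\iota$.

## II. RECAP ON LINEAR QUADRATIC GAMES OVER TIME-VARYING NETWORKS

### A. One shot game

Given a network $A\in[0,1]^{N\times N}$ with zero diagonal, agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $s_i\in\mathcal S_i\subset\mathbb R^n$ to minimize

$$J_i(s,A)=\tfrac12 s_i^\top Q_is_i-s_i^\top\Big(\theta_i+\frac{\alpha}{N}\sum_jA_{ij}s_j\Big).$$

Here $\alpha\in\mathbb R$ and $Q_i=Q_i^\top\succ0$. Put $q_i=\lambda_{\min}(Q_i)$, $q_{\min}=\min_iq_i$ and $\mathcal S=\prod_i\mathcal S_i$. A profile is an $\epsilon$-Nash equilibrium if no agent can lower their cost by more than $\epsilon$, and a Nash equilibrium if this holds with $\epsilon=0$.

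**Assumption 1 (Strategy sets).** Each $\mathcal S_i$ is nonempty, convex and compact. We let $s_{\max}$ bound the norms of all strategies.

### B. Learning dynamics

At stage $k$, a random network $A^k$ and a random diagonal matrix $P^k$ are drawn. The entry $P^k_{ii}\in\{0,1\}$ indicates whether agent $i$ is present. Given gains $c_i>0$ and $s^0\in\mathcal S$, the agents update by

$$s_i^{k+1}=\Pi_{\mathcal S_i}\big[s_i^k-\tau^kc_iP^k_{ii}\nabla_{s_i}J_i(s^k,A^kP^k)\big].\tag{1}$$

**Assumption 2 (Environment and step size).** The sequence $(A^k,P^k)$ is stationary, $p_i:=\mathbb P(P^k_{ii}=1)>0$, the steps $\tau^k$ are positive and deterministic, and one of the following holds:

- (i) the stages are independent, $\sum_k\tau^k=\infty$ and $\sum_k(\tau^k)^2<\infty$;
- (ii) the sequence is ergodic and $\tau^k=\tau^0/(k+1)$.

Dependence within a stage is unrestricted. The *expected network* is

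$$G_{ij}=\mathrm E\big[A^k_{ij}P^k_{jj}\mid P^k_{ii}=1\big],$$

and $\mathcal E$ is the set of Nash equilibria of the game played over $G$.

The model of [1] is case (i) with independent links and participation indicators and with $c_i=1/p_i$. There $G=\mathrm E[A^k]\,\mathrm E[P^k]$. Propositions 1 and 2 of [1] state that $s^k$ converges almost surely to the unique point of $\mathcal E$ if

$$\frac{|\alpha|\,\|G\|_2}{Nq_{\min}}<1.\tag{2}$$

## III. GAMES BELOW THE THRESHOLD

### A. The interaction index

A *component* is a strongly connected component of the directed graph with arcs $\{(i,j):G_{ij}>0\}$.

**Definition 1 (Reciprocity).** A set $T\subseteq\mathcal N$ is *reciprocal* if there are weights $m_i>0$ such that $m_iG_{ij}=m_jG_{ji}$ for all $i,j\in T$.

In the model of [1], symmetry of $\mathrm E[A^k]$ makes $\mathcal N$ reciprocal, with $m_i=p_i$.

**Definition 2 (Interaction index).** Let $W_{ij}=\alpha G_{ij}/(Nq_i)$. For nonempty $T\subseteq\mathcal N$ and $\sigma\in\mathbb R^T$, define the $T\times T$ matrices

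$$W^\sigma_{ij}=e^{\sigma_i-\sigma_j}W_{ij},\qquad B^\sigma=\tfrac12\big(W^\sigma+(W^\sigma)^\top\big).$$

Set $\kappa(W_T)=\inf_\sigma\lambda_{\max}(B^\sigma)$ and

$$\kappa_*=\max\{\kappa(W_{\mathcal C}):\mathcal C\text{ is a nonreciprocal component}\},$$

with $\kappa_*=0$ if all components are reciprocal.

The condition $\kappa(W_T)<1$ is a linear matrix inequality. It says that $D(I-W_T)$ has positive definite symmetric part for some positive diagonal $D$.

**Lemma III.1.**

- (i) $\kappa(W_T)$ is the maximum of $\kappa(W_{\mathcal C})$ over the strongly connected components $\mathcal C$ of the subgraph induced on $T$.
- (ii) $\kappa_*\le\kappa(W)\le|\alpha|\|G\|_2/(Nq_{\min})$.
- (iii) Every component satisfies $\kappa(W_{\mathcal C})\le\rho(W_{\mathcal C})$, with equality if $\alpha>0$.

### B. Learning dynamics

**Theorem III.2.** *Suppose that Assumptions 1 and 2 hold and $\kappa_*<1$. Fix $s^0\in\mathcal S$. For Lebesgue-almost every $\theta\in\mathbb R^{Nn}$, the dynamics (1) converge almost surely to a possibly random point of $\mathcal E$. If moreover $\kappa(W)<1$, this holds for every $\theta$, and $\mathcal E$ is a singleton.*

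By Lemma III.1(ii), the last assertion contains both propositions of [1]. The first assertion places no bound on the interactions inside reciprocal components or between components.

On reciprocal networks with polytopic strategy sets, no value of $\theta$ needs to be excluded, although $\mathcal E$ may contain a continuum.

**Theorem III.3.** *Suppose that Assumption 2(i) holds, $\mathcal N$ is reciprocal and each $\mathcal S_i$ is a nonempty polytope. For every $\alpha$, $\theta$, $Q_i\succ0$ and $s^0\in\mathcal S$, the dynamics (1) converge almost surely to a possibly random point of $\mathcal E$.*

Whichever equilibrium is learned, it is nearly optimal in a newly drawn stage game.

**Corollary 1.** *In the model of [1], under Assumption 1, let $\bar s\in\mathcal E$ and draw a stage $(A,P)$ independently of $\bar s$. For $\delta\in(0,1)$, with probability at least $1-\delta$, $\bar s$ is an $\epsilon$-Nash equilibrium of the game over $AP$, where*

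$$\epsilon=\frac{\alpha^2s_{\max}^2\ln(2N/\delta)}{q_{\min}N}.$$

For fixed cost parameters this is of order $\ln N/N$, compared with $\sqrt{\ln N/N}$ in [1], [2].

## IV. GAMES ABOVE THE THRESHOLD

Like (2), the condition $\kappa_*<1$ involves only $G$, $\alpha$ and the $q_i$. The next theorem shows that no convergence criterion based on these data can cover any case with $\kappa_*>1$. Knowing the full law of the network does not help either.

**Theorem IV.1.** *Fix $\alpha$, the numbers $q_i,c_i>0$ and the law of independent, identically distributed stages with all $p_i>0$. Suppose that $\kappa_*>1$. Let $n\ge2N$, or let $n\ge4$ if $\alpha>0$, and take $Q_i=q_iI_n$.*

*There exist full-dimensional polytopes $\mathcal S_i\subset\mathbb R^n$, a nonempty open set of initial profiles and constants $r_0,C_0>0$ with the following property. For each of these initial profiles, each $\theta$ with $\|\theta\|_2<r_0$ and each step sequence as in Assumption 2(i),*

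$$\mathbb P\big(\operatorname{dist}(s^k,\mathcal E)\ge r_0\text{ for all }k\big)\ \ge\ 1-C_0\sum_k(\tau^k)^2.$$

Scaling down the steps thus makes failure arbitrarily likely. In the construction, the agents of a nonreciprocal component are pressed against the boundaries of their strategy sets and circle them together.

On a strongly connected network, the three theorems immediately give a dichotomy.

**Corollary 2.** *Fix $\alpha$, $q_i$, $c_i$ and the law of the stages as above. Suppose that $G$ is strongly connected and $\kappa(W)\ne1$. The following are equivalent.*

- *(a) The dynamics (1) converge almost surely to a point of $\mathcal E$ for all $n$, all $Q_i$ with $\lambda_{\min}(Q_i)=q_i$, all nonempty polytopes $\mathcal S_i$, all $\theta$ and $s^0$, and all steps as in Assumption 2(i).*
- *(b) The set $\mathcal N$ is reciprocal, or $\kappa(W)<1$.*

*For $\alpha>0$, the last inequality reads $\rho(W)<1$.*

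## V. EXAMPLES

**Example 1 (Online market).** The pricing experiments of [1] use symmetric co-purchase probabilities. If prices lie in compact intervals, Theorem III.3 gives almost sure convergence for every strength of cross-price effects, all demand levels and all positive participation probabilities.

**Example 2 (A market leader).** Let $N\ge3$ and $q_i=q$. Take a directed ring with unit weights, and also set $G_{i1}=1$ for all $i\ge2$. Row sums are at most $2$, so $\rho(G)\le2$, while $\|G\|_2\ge\sqrt{N-1}$. Theorem III.2 gives convergence for every $\theta$ when $|\alpha|<Nq/2$. Condition (2) requires $|\alpha|<Nq/\sqrt{N-1}$.

**Example 3 (Fragility of reciprocity).** Let $N=3$ and $q_i=1$, and let all off-diagonal entries of $G$ equal $1$. Then $\kappa_*=0$ for all $\alpha$. Lowering one entry by any small amount destroys reciprocity. The threshold for positive $\alpha$ then drops from infinity to $3/\rho(G)$, which is close to $3/2$.

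## VI. CONCLUSIONS

The norm condition of [1] can be replaced by $\kappa_*<1$, for generic linear cost terms, and this threshold is exact on every expected network. Three questions are not settled here: the boundary case $\kappa_*=1$, the exact threshold in dimensions below those of Theorem IV.1, and whether the null set in Theorem III.2 can be removed in further cases.

## VII. APPENDIX

Throughout, put

$$F_i(s)=q_i^{-1}(Q_is_i-\theta_i)-\sum_jW_{ij}s_j,\qquad\gamma_i=c_ip_iq_i.$$

A profile $s\in\mathcal S$ lies in $\mathcal E$ exactly when $-F_i(s)\in N_{\mathcal S_i}(s_i)$ for all $i$. Brouwer's theorem gives $\mathcal E\neq\emptyset$. The affine maps

$$H^k(s)=\big[c_iP^k_{ii}\nabla_{s_i}J_i(s,A^kP^k)\big]_{i\in\mathcal N}$$

have uniformly bounded coefficients and mean $H(s)=[\gamma_iF_i(s)]_{i\in\mathcal N}$.

### A. Proof of Lemma III.1

(i) Passing to a principal submatrix cannot increase $\lambda_{\max}(B^\sigma)$, which gives one inequality. For the other, number the components so that arcs between them lead to lower numbers. Choose a nearly optimal $\sigma$ on each component, and subtract $tl$ from it on the $l$th one. As $t\to\infty$, the entries of $W^\sigma$ between components vanish and the others are unchanged.

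(ii) The first inequality follows from (i). For the second, take $e^{2\sigma_i}=q_i$, so that $W^\sigma_{ij}=\alpha G_{ij}/(N\sqrt{q_iq_j})$.

(iii) We may assume $W_{\mathcal C}\ne0$. Let $u$ and $\ell$ be positive right and left Perron vectors of the entrywise absolute value $|W_{\mathcal C}|=\pm W_{\mathcal C}$. Take $e^{2\sigma_i}=\ell_i/u_i$. The nonnegative symmetric matrix $|B^\sigma|$ has the positive eigenvector $(\sqrt{\ell_iu_i})_i$ with eigenvalue $\rho(W_{\mathcal C})$. Hence $\|B^\sigma\|_2=\rho(W_{\mathcal C})$.

For any $\sigma$, $\lambda_{\max}(B^\sigma)$ is at least the real part of every eigenvalue of $W_{\mathcal C}$. This gives equality when $\alpha>0$. ∎

### B. Mean dynamics

We prove the form of the ODE method [8], [9] that is needed. Consider a recursion

$$x^{k+1}=\Pi_{\mathcal X}[x^k-\tau^kh^k(x^k)],\qquad x^0\in\mathcal X,\tag{3}$$

with $\mathcal X$ compact and convex, $h^k$ affine and $\sum_k\tau^k=\infty$. Its *interpolation* is the piecewise linear path that equals $x^k$ at time $\sum_{j<k}\tau^j$. Its *defect* relative to an affine map $h$ is

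$$\sup_k\tau^k+\sup\Big\{\Big\|\sum_{k=k_1}^{k_2}\tau^k(h^k-h)\Big\|:\sum_{k=k_1}^{k_2}\tau^k\le1\Big\},$$

for a fixed norm on affine maps. A *solution* is a Lipschitz path $\xi:[0,\infty)\to\mathcal X$ satisfying

$$\dot\xi\in-h(\xi)-N_{\mathcal X}(\xi)\quad\text{almost everywhere}.\tag{4}$$

**Lemma VII.1.** *Consider a sequence of recursions (3) with uniformly bounded coefficients. Suppose that their sets converge to $\mathcal X$ in Hausdorff distance and their defects relative to $h$ tend to zero. Then a subsequence of their interpolations converges locally uniformly to a solution of (4).*

*Proof.* Since $\|x^{k+1}-x^k\|_2\le\tau^k\|h^k(x^k)\|_2$, the interpolations are uniformly bounded and Lipschitz. A subsequence therefore converges to some path $\xi$ in $\mathcal X$. For $z$ in the set of a given recursion,

$$\|x^{k+1}-z\|_2^2\le\|x^k-z\|_2^2-2\tau^kh^k(x^k)^\top(x^k-z)+O((\tau^k)^2).$$

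Sum this over the indices whose times lie in a fixed interval $[t_1,t_2]$. Split the interval into pieces of length at most $\beta<1/2$, and freeze $x^k$ on each piece. If the defect is $\eta<1/2$, replacing $h^k$ by $h$ changes the sum by $O(\beta+\eta/\beta)$.

Pass to the limit along the subsequence, and then let $\beta\to0$. Every $z\in\mathcal X$ is a limit of points of the approximating sets, so

$$\|\xi(t_2)-z\|_2^2-\|\xi(t_1)-z\|_2^2\le-2\int_{t_1}^{t_2}h(\xi)^\top(\xi-z)\,dt .$$

At each point of differentiability, this gives $(\dot\xi+h(\xi))^\top(\xi-z)\le0$ for all $z\in\mathcal X$, which is (4). ∎

Say that (3) *averages to* $h$ if its coefficients are bounded and the defects of its tails tend to zero. In that case, Lemma VII.1 shows that every accumulation point of $(x^k)$ starts a solution consisting of accumulation points.

**Lemma VII.2.** *Suppose that (3) averages to $h$. Let $V$ be continuous and $v\in\mathbb R$. Suppose that every solution with $V(\xi(0))=v$ has $V(\xi(t))<v$ for all $t>0$. Then $\liminf_k V(x^k)<v<\limsup_k V(x^k)$ is impossible.*

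*Proof.* Otherwise there are $v'>v$ and indices $k_m<l_m$, with $k_m\to\infty$, such that

$$V(x^{k_m})\le v<V(x^k)\ \text{ for }k_m<k\le l_m,\qquad V(x^{l_m})\ge v'.$$

The increments of $x^k$ vanish, so $V(x^{k_m})\to v$. By uniform continuity of $V$ and the Lipschitz bound, the time between $k_m$ and $l_m$ is at least some $t_0>0$. Lemma VII.1, applied to the tails starting at $k_m$, gives a solution with $V(\xi(0))=v$ and $V(\xi(t))\ge v$ on $[0,t_0]$. This is a contradiction. ∎

Under Assumption 2, the dynamics (1) almost surely average to $H$. In case (i), the series $\sum_k\tau^k(H^k-H)$ is an $L^2$-bounded martingale, so it converges. In case (ii), the ergodic theorem gives $\Xi_k:=\sum_{j<k}(H^j-H)=o(k)$, and

$$\sum_{k=k_1}^{k_2}\frac{H^k-H}{k+1}=\frac{\Xi_{k_2+1}}{k_2+1}-\frac{\Xi_{k_1}}{k_1+1}+\sum_{k=k_1+1}^{k_2}\frac{\Xi_k}{k(k+1)}.$$

The right side tends to zero as $k_1\to\infty$, uniformly over windows of total step at most one.

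### C. Proof of Theorem III.2

Fix a realization for which (1) averages to $H$ and for which $P^k_{ii}A^k_{ij}P^k_{jj}=0$ for all $k$ whenever $G_{ij}=0$. These properties hold on an event of probability one. The event can be chosen independently of $\theta$, since it only involves the sequences $P^k_{ii}$ and $P^k_{ii}A^k_{ij}P^k_{jj}$.

Steps 1 and 2 below apply to any recursion on $\mathcal S$ that averages to $H$.

*Step 1: the case $\kappa(W)<1$.* Choose $\sigma$ with $\mu:=1-\lambda_{\max}(B^\sigma)>0$, and put $m_i=e^{2\sigma_i}$. Since $Q_i/q_i\succeq I$,

$$\sum_im_i(x_i-y_i)^\top\big(F_i(x)-F_i(y)\big)\ge\mu\sum_im_i\|x_i-y_i\|_2^2 .$$

Hence $\mathcal E$ consists of a single point $\bar s$. Let $V(x)=\sum_i(m_i/\gamma_i)\|x_i-\bar s_i\|_2^2$. Along a solution, the normal cone inequalities at $\xi_i$ and $\bar s_i$ give

$$\tfrac{d}{dt}V(\xi)\le-2\sum_im_i(\xi_i-\bar s_i)^\top\big(F_i(\xi)-F_i(\bar s)\big)\le-2\mu\big(\min_i\gamma_i\big)V(\xi).$$

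All solutions thus converge to $\bar s$. It follows that $\bar s$ is an accumulation point of the iterates, so $\liminf_kV(s^k)=0$. Lemma VII.2 applies to every $v>0$, and gives $s^k\to\bar s$.

*Step 2: the reciprocal case.* Multiplying the weights of Definition 1 by $q_i$ gives $m_i>0$ with $m_iW_{ij}=m_jW_{ji}$. There is then a quadratic function $\Phi$ with $\nabla_{s_i}\Phi=m_iF_i$.

At a differentiability time $t>0$, every $\nu\in N_{\mathcal S_i}(\xi_i(t))$ is orthogonal to $\dot\xi_i(t)$, because $\nu^\top\xi_i(\cdot)$ is maximal at $t$. Therefore

$$\tfrac{d}{dt}\Phi(\xi)=-\sum_i\frac{m_i}{\gamma_i}\|\dot\xi_i\|_2^2 .$$

In particular, $\Phi(\xi(t))<\Phi(\xi(0))$ for all $t>0$ unless $\xi(0)\in\mathcal E$.

Suppose that $\Phi(\mathcal E)$ is finite. Lemma VII.2 applies to every $v\notin\Phi(\mathcal E)$, so $\Phi(s^k)$ converges. Each accumulation point then starts a solution on which $\Phi$ is constant. We have shown that

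$$\Phi(\mathcal E)\text{ finite}\ \Longrightarrow\ \text{all accumulation points of }(s^k)\text{ lie in }\mathcal E.\tag{5}$$

If $\mathcal E$ itself is finite, then $s^k$ converges, because its increments vanish.

We claim that $\mathcal E$ is finite for almost every $\theta$. Write $F(s)=Ms-\vartheta$ with $\vartheta_i=\theta_i/q_i$, and consider the normal map [15]

$$\Psi(z)=M\Pi_{\mathcal S}[z]+z-\Pi_{\mathcal S}[z].$$

If $s\in\mathcal E$, then $z=s-F(s)$ satisfies $\Pi_{\mathcal S}[z]=s$ and $\Psi(z)=\vartheta$. For $\vartheta$ in a bounded set, these points $z$ lie in a fixed ball $\mathcal B$. Since $\Psi$ is Lipschitz, the area formula [16] gives

$$\int\#\big(\Psi^{-1}(\vartheta)\cap\mathcal B\big)\,d\vartheta=\int_{\mathcal B}|\det D\Psi(z)|\,dz<\infty .$$

This proves the claim.

*Step 3: combining components.* Order the components $\mathcal C_1,\mathcal C_2,\dots$ so that arcs between them lead to earlier ones. The iterates in $\mathcal C_1,\dots,\mathcal C_{l-1}$ then do not depend on $\theta_{\mathcal C_l}$.

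Suppose that these iterates converge, with limits $\bar s_j$. Replacing $s_j^k$ by $\bar s_j$ changes the coefficients of the recursion on $\mathcal C_l$ by $o(1)$. That recursion therefore averages to the mean map of the game restricted to $\mathcal C_l$, with linear terms

$$\theta_i'=\theta_i+\frac{\alpha}{N}\sum_{j\in\mathcal C_1\cup\dots\cup\mathcal C_{l-1}}G_{ij}\bar s_j .$$

If $\mathcal C_l$ is not reciprocal, then $\kappa(W_{\mathcal C_l})<1$ and Step 1 gives convergence. If it is reciprocal, Step 2 gives convergence for $\theta_{\mathcal C_l}$ outside a translate of a null set.

The iterates are jointly measurable in $\theta$ and the realization. By Fubini's theorem, the set of $\theta$ for which $\mathcal C_l$ is the first component that fails to converge is null. So, for almost every realization, $s^k$ converges for almost every $\theta$. A second application of Fubini's theorem exchanges these quantifiers.

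By Lemma VII.1, the limit is a constant solution of (4), and hence lies in $\mathcal E$. The last assertion of the theorem is Step 1. ∎

### D. Proof of Theorem III.3

Use $m_i$ and $\Phi$ from Step 2 above. In this subsection, norms, distances, projections and normal cones refer to the inner product

$$\langle x,y\rangle=\sum_i\frac{m_i}{\gamma_i}x_i^\top y_i .$$

The projection onto the product $\mathcal S$ is unchanged. The map $H$ is now the gradient of $\Phi$, and its linear part is self-adjoint.

*Step 1: accumulation points are equilibria.* Let $x,y\in\mathcal E$ lie in the relative interior of the same face of $\mathcal S$. Then $H(x)$ and $H(y)$ are orthogonal to $y-x$, so

$$\Phi(y)-\Phi(x)=\tfrac12\langle H(x)+H(y),y-x\rangle=0 .$$

There are finitely many faces, so $\Phi(\mathcal E)$ is finite. By (5), the set $\Omega$ of accumulation points is almost surely contained in $\mathcal E$.

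The vectors $w^k=H^k(s^k)-H(s^k)$ are bounded martingale differences. Hence, almost surely, the series

$$\sum_k\tau^kw^k,\qquad\sum_k\tau^k\big\langle w^k,s^k-\Pi_{\mathsf E}[s^k]\big\rangle\tag{6}$$

converge for every nonempty face $\mathsf E$ of $\mathcal S$. Fix a realization with all these properties.

*Step 2: choice of an accumulation point.* For $y\in\mathcal S$, let $\mathsf K(y)$ be the smallest face containing $y$. Let $\mathsf E(y)$ be the face on which $\langle H(y),\cdot\rangle$ is minimal. For $y'\in\mathcal S$ close to $y$,

$$\mathsf K(y')\supseteq\mathsf K(y),\qquad\mathsf E(y')\subseteq\mathsf E(y),$$

because inactive constraints stay inactive and nonminimizing vertices stay nonminimizing.

Choose $\bar y\in\Omega$ minimizing $\dim\mathsf E(y)-\dim\mathsf K(y)$, and write $\mathsf K=\mathsf K(\bar y)$ and $\mathsf E=\mathsf E(\bar y)$. Nested faces of equal dimension coincide. Thus every $y\in\Omega$ close to $\bar y$ satisfies $\mathsf K(y)=\mathsf K$ and $\mathsf E(y)=\mathsf E$. Such a point $y$ lies in $\mathsf E$, since it is an equilibrium.

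Writing $x\in\mathcal S$ as a convex combination of vertices shows that $\langle H(\bar y),x-\Pi_{\mathsf E}[x]\rangle\ge2\beta\operatorname{dist}(x,\mathsf E)$ for some $\beta>0$. By continuity of $H$, all $x\in\mathcal S$ close to $\bar y$ satisfy

$$\langle H(x),x-\Pi_{\mathsf E}[x]\rangle\ge\beta\operatorname{dist}(x,\mathsf E).\tag{7}$$

*Step 3: there is no other accumulation point.* Suppose that $\Omega\ne\{\bar y\}$. Take $r>0$ so small that the local statements of Step 2 hold within distance $2r$ of $\bar y$, and that some point of $\Omega$ is farther than $r$ from $\bar y$.

Choose $k_m\to\infty$ with $s^{k_m}\to\bar y$. Let $l_m$ be the first later index with $\|s^{l_m}-\bar y\|\ge r$. Along a subsequence, $s^{l_m}\to y\in\Omega$, and $v=y-\bar y$ has norm $r$.

Put $d_k=\operatorname{dist}(s^k,\mathsf E)$. For $k_m\le k<l_m$, nonexpansiveness of $\Pi_{\mathcal S}$ and (7) give

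$$d_{k+1}^2\le d_k^2-2\beta\tau^kd_k-2\tau^k\big\langle w^k,s^k-\Pi_{\mathsf E}[s^k]\big\rangle+O((\tau^k)^2).$$

Sum this inequality and use $d_{k_m}\to0$, the convergence of (6) and square summability. We obtain

$$\sum_{k_m\le k<l_m}\tau^kd_k\to0.\tag{8}$$

Both $\langle H(y),\cdot\rangle$ and $\langle H(\bar y),\cdot\rangle$ are constant on $\mathsf E$, which contains $y$ and $\bar y$. In particular $\langle v,H(\bar y)\rangle=0$, and self-adjointness yields

$$\langle v,H(s^k)\rangle=\langle H(y)-H(\bar y),s^k-\bar y\rangle=\big\langle H(y)-H(\bar y),s^k-\Pi_{\mathsf E}[s^k]\big\rangle=O(d_k).$$

For large $m$ and $k_m\le k<l_m$, the face $\mathsf K(s^{k+1})$ contains $\mathsf K$, and hence contains $y$ and $\bar y$. Every normal vector at $s^{k+1}$ is therefore orthogonal to $v$, so the projection in (1) does not affect $\langle v,\cdot\rangle$. By (6) and (8),

$$\langle v,s^{l_m}-s^{k_m}\rangle=-\sum_{k_m\le k<l_m}\tau^k\langle v,H(s^k)+w^k\rangle\to0 .$$

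The left side tends to $r^2>0$, a contradiction. ∎

### E. Proof of Corollary 1

Condition on $\bar s$ and put $\Delta_i=\frac\alpha N\sum_j(A_{ij}P_{jj}-G_{ij})\bar s_j$. By optimality and strong convexity, a feasible deviation from $\bar s_i$ to $\bar s_i+u$ raises the cost over $G$ by at least $q_i\|u\|_2^2/2$. Its gain over $AP$ is thus at most

$$\Delta_i^\top u-\tfrac12q_i\|u\|_2^2\le\|\Delta_i\|_2^2/(2q_i).$$

By [17, Theorem 3.5], a sum of $N$ independent centered Euclidean vectors, each of norm at most $b$, has norm exceeding $t$ with probability at most $2e^{-t^2/(2Nb^2)}$. Take $b=|\alpha|s_{\max}/N$ and $t^2=2Nb^2\ln(2N/\delta)$, and apply a union bound over $i$. ∎

### F. Proof of Theorem IV.1

Fix a nonreciprocal component $\mathcal C$ with $\kappa(W_{\mathcal C})>1$. We construct a game whose mean dynamics have an attracting periodic orbit, and then show that the iterates stay near that orbit. We repeatedly use the fact that all nonzero entries of $W$ have the same sign.

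For $T\subseteq\mathcal C$ and a real symmetric $T\times T$ matrix $R$ with positive diagonal, define the matrix $L(R)$ by

$$[L(R)\phi]_i=\frac{\gamma_i}{R_{ii}}\sum_{j\in T}W_{ij}R_{ij}(\phi_i-\phi_j).$$

Constant vectors always lie in its kernel. Call $R$ *admissible on* $T$ if:

- (A1) $\sum_{j\in T}W_{ij}R_{ij}>R_{ii}$ for all $i\in T$;
- (A2) zero is an algebraically simple eigenvalue of $L(R)$, and all other eigenvalues have positive real part.

Condition (A1) will press the agents against the boundaries of their strategy sets. Condition (A2) will synchronize them.

*Step 1: a positive definite admissible matrix exists on some subset.* Choose $T\subseteq\mathcal C$ minimal under inclusion with $\kappa_T:=\kappa(W_T)>1$. By Lemma III.1(i), $T$ is strongly connected.

For $\lambda\in(\kappa_T,\kappa_T+1]$, consider the vectors $\sigma\in\mathbb R^T$ with $\sum_i\sigma_i=0$ and

$$Z:=\lambda I-B^\sigma\succ0 .$$

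They form a nonempty relatively open set. The $2\times2$ principal minors of $Z$ give $|B^\sigma_{ij}|<\lambda$, and hence $|W_{ij}|e^{\sigma_i-\sigma_j}<2\lambda$. By strong connectivity the set is bounded, uniformly in $\lambda$. Since $\det Z$ vanishes on its boundary, $\det Z$ attains a maximum inside it.

Take a maximizer $\sigma$, and put $U=Z^{-1}$ and $R_{ij}=e^{-\sigma_i-\sigma_j}U_{ij}$. Then $R\succ0$. Adding a constant to $\sigma$ does not change $Z$, so all partial derivatives of $\log\det Z$ vanish:

$$\sum_j(W^\sigma_{ij}-W^\sigma_{ji})U_{ij}=0\qquad(i\in T).\tag{9}$$

Combining (9) with $[ZU]_{ii}=1$ gives

$$\sum_jW^\sigma_{ij}U_{ij}=\lambda U_{ii}-1,\qquad\text{that is,}\qquad\sum_jW_{ij}R_{ij}=\lambda R_{ii}-e^{-2\sigma_i}.\tag{10}$$

We first verify (A2). We have $L(R)=DL_0$, where $D=\operatorname{diag}(\gamma_i/U_{ii})$ and

$$[L_0\phi]_i=\sum_jW^\sigma_{ij}U_{ij}(\phi_i-\phi_j).$$

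For real $\phi$, put $\Lambda=Z^{1/2}\operatorname{diag}(\phi)Z^{-1/2}$. By (10),

$$\phi^\top L_0\phi=\sum_{i,j}Z_{ij}U_{ij}\phi_i\phi_j-\|\phi\|_2^2=\|\Lambda\|_F^2-\operatorname{tr}(\Lambda^2)=\tfrac12\|\Lambda-\Lambda^\top\|_F^2\ge0 .$$

This is Fiedler's inequality [14]. Equality holds exactly when $\operatorname{diag}(\phi)$ commutes with $Z$. Since $W_{ij}\ne0$ implies $Z_{ij}\ne0$, equality forces $\phi$ to be constant.

Now let $L(R)\phi=\mu\phi$ with $\phi$ complex and nonconstant. Then

$$(\operatorname{Re}\mu)\,\phi^*D^{-1}\phi=\operatorname{Re}(\phi^*L_0\phi)>0 .$$

So the kernel consists of the constant vectors, and all nonzero eigenvalues have positive real part. Moreover, (9) gives $\mathbf 1^\top L_0=0$, so $L(R)\phi=\mathbf 1$ has no solution. The zero eigenvalue is therefore algebraically simple, and (A2) holds for every $\lambda$.

We next obtain (A1) by letting $\lambda\downarrow\kappa_T$. Since $\lambda_{\min}(Z)\le\lambda-\kappa_T$ and $\sigma$ stays bounded, $\operatorname{tr}R\to\infty$. Along a subsequence, $R/\operatorname{tr}R$ converges to a nonzero matrix $\bar R\succeq0$. By (10),

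$$\sum_jW_{ij}\bar R_{ij}=\kappa_T\bar R_{ii}\qquad(i\in T).$$

Let $T'=\{i:\bar R_{ii}>0\}$. The rows and columns of $\bar R$ outside $T'$ vanish. For any $\sigma'\in\mathbb R^{T'}$, the matrix $U'_{ij}=e^{\sigma'_i+\sigma'_j}\bar R_{ij}$ is nonzero and positive semidefinite, and

$$\operatorname{tr}(B^{\sigma'}U')=\sum_{i,j\in T'}e^{2\sigma_i'}W_{ij}\bar R_{ij}=\kappa_T\operatorname{tr}U'.$$

Thus $\kappa(W_{T'})\ge\kappa_T>1$, and minimality gives $T'=T$. Hence every $R_{ii}$ tends to infinity along the subsequence. By (10), condition (A1) eventually holds.

*Step 2: extension to the whole component.* Let $R\succ0$ be admissible on a nonempty set $T\subsetneq\mathcal C$. By strong connectivity, some $i\in\mathcal C\setminus T$ has $w:=(W_{ij})_{j\in T}\ne0$. For $\varepsilon>0$, extend $R$ to a symmetric matrix $R'$ on $T\cup\{i\}$ by

$$R'_{ij}=\varepsilon[Rw]_j\quad(j\in T),\qquad R'_{ii}=2\varepsilon^2w^\top Rw .$$

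The Schur complement of $R$ is $\varepsilon^2w^\top Rw>0$, so $R'\succ0$. In the new row, $\sum_jW_{ij}R'_{ij}/R'_{ii}=1/(2\varepsilon)$. In the old rows, the sums in (A1) change by $O(\varepsilon)$. So (A1) holds for small $\varepsilon$.

For a vector $\zeta$ independent of $\varepsilon$,

$$L(R')=\begin{pmatrix}L(R)+O(\varepsilon)&O(\varepsilon)\\ \zeta^\top/\varepsilon&\gamma_i/(2\varepsilon)\end{pmatrix}.$$

Multiplying the last row by $\varepsilon$ shows that, coefficientwise in $\mu$,

$$\varepsilon\det(L(R')-\mu I)\to\tfrac12\gamma_i\det(L(R)-\mu I).$$

So $|T|$ eigenvalues of $L(R')$, counted with multiplicity, converge to those of $L(R)$. By the trace, the remaining eigenvalue has real part tending to $+\infty$. The single eigenvalue near zero equals zero, because $L(R')\mathbf 1=0$. Thus (A2) holds for small $\varepsilon$.

Repeating this extension gives a matrix $R\succ0$ that is admissible on $\mathcal C$.

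*Step 3: nonreciprocity supplies a rotation.* We find a Hermitian matrix $X\succeq0$ on $\mathcal C$ and a real $\omega\ne0$ such that

$$\operatorname{Re}X\text{ is admissible},\qquad\sum_jW_{ij}\operatorname{Im}X_{ij}=\frac{\omega X_{ii}}{\gamma_i}\quad(i\in\mathcal C).\tag{11}$$

Consider the linear map $Y\mapsto(\sum_jW_{ij}Y_{ij})_{i\in\mathcal C}$ on real antisymmetric matrices. A vector $d$ is orthogonal to its range exactly when $d_iW_{ij}=d_jW_{ji}$ for all $i,j\in\mathcal C$.

For such a vector, $d_i\ne0$ and $W_{ij}\ne0$ imply that $d_j$ is nonzero and has the sign of $d_i$. By strong connectivity, a nonzero $d$ would have one strict sign throughout, making $\mathcal C$ reciprocal. The map is therefore onto.

Choose $Y$ with $\sum_jW_{ij}Y_{ij}=R_{ii}/\gamma_i$ for all $i$. For small $\omega\ne0$, the matrix $X=R+\iota\omega Y$ is positive definite and satisfies (11). Its rank is at most $N$.

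*Step 4: rank two suffices when $\alpha>0$.* Let $u,\ell$ be positive right and left Perron vectors of $W_{\mathcal C}$, and put $d_i=\ell_i/u_i$. By nonreciprocity, two agents of $\mathcal C$, say $1$ and $2$, satisfy $d_1W_{12}\ne d_2W_{21}$. Set $v_1=1$, $v_2=\iota$ and $v_i=0$ otherwise, and consider

$$X_{ij}=u_iu_je^{\iota(\psi_j-\psi_i)}+t\,\overline{v_i}v_j,\qquad\psi\in\mathbb R^{\mathcal C},\quad\sum_i\psi_i=0 .$$

For $t\ge0$, this matrix is positive semidefinite and has rank at most two.

At $(t,\psi)=(0,0)$, condition (A1) holds because $\rho(W_{\mathcal C})=\kappa(W_{\mathcal C})>1$. Condition (A2) holds by the Perron–Frobenius theorem, since $L(uu^\top)$ is the Laplacian of a strongly connected graph with positive arc weights. Both conditions persist nearby.

The equations in (11) hold at $(t,\psi,\omega)=0$. Their linearization in $(\psi,\omega)$ is

$$\Big(\sum_jW_{ij}u_iu_j(\psi_j-\psi_i)-\omega u_i^2/\gamma_i\Big)_{i\in\mathcal C}.$$

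The first term maps the zero-sum vectors bijectively onto $d^\perp$, and $(u_i^2/\gamma_i)_i\notin d^\perp$. The linearization is thus invertible, and the implicit function theorem gives a smooth solution $(\psi(t),\omega(t))$. Differentiating at $t=0$ and pairing with $d$ yields

$$\omega'(0)\sum_i\frac{d_iu_i^2}{\gamma_i}=d_1W_{12}-d_2W_{21}\ne0 .$$

A small $t>0$ therefore gives (11) with rank at most two.

*Step 5: an attracting periodic orbit.* Write $X_{ij}=g_i^*g_j$ with $g_i\in\mathbb C^m$, where $m=\operatorname{rank}X$. By Steps 3 and 4, we may assume $2m\le n$ and regard $\mathbb C^m$ as a real subspace of $\mathbb R^n$. Define a reference game by $Q_i=q_iI_n$, $\theta=0$ and

$$\mathcal S_i^\circ=\{z_ig_i:z_i\in\mathbb C,\ |z_i|\le1\}\quad(i\in\mathcal C),\qquad\mathcal S_i^\circ=\{0\}\quad(i\notin\mathcal C).$$

Let $H^\circ$ be its mean map. Let $\mathcal O$ be the circle of profiles in which all $z_i$ are equal and have modulus one.

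Put $b_{ij}=\gamma_iW_{ij}X_{ij}/X_{ii}$. By (11),

$$\operatorname{Re}\sum_jb_{ij}>\gamma_i,\qquad\operatorname{Im}\sum_jb_{ij}=\omega .$$

The orthogonal projection of $z_jg_j$ onto the plane $\mathbb Cg_i$ is $z_j(X_{ij}/X_{ii})g_i$. Within this plane, normal vectors to the disc are radial. Writing $z_i=a_ie^{\iota\phi_i}$ near $\mathcal O$, every solution of (4) therefore satisfies, almost everywhere,

$$\dot a_i=-\gamma_ia_i+\operatorname{Re}\sum_jb_{ij}a_je^{\iota(\phi_j-\phi_i)}\quad\text{if }a_i<1,$$

$$\dot\phi_i=\operatorname{Im}\sum_jb_{ij}\frac{a_j}{a_i}e^{\iota(\phi_j-\phi_i)} .$$

On $\mathcal O$ we have $\dot\phi_i=\omega\ne0$, so $\mathcal O$ contains no equilibrium.

Near $\mathcal O$, the right side of the first equation is bounded below by a positive constant. A solution starting at a small distance $\delta$ from $\mathcal O$ thus has all $a_i=1$ after time $O(\delta)$, and is then still within $O(\delta)$ of $\mathcal O$. The amplitudes remain equal to one as long as the solution stays near $\mathcal O$.

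From then on, the phases modulo common shifts obey a smooth differential equation with an equilibrium at zero. Its Jacobian is the map induced by $-L(\operatorname{Re}X)$ on $\mathbb R^{\mathcal C}/\mathbb R\mathbf 1$, which is Hurwitz by (A2). Hence there are $C_1\ge1$ and $\beta>0$ such that every solution starting close enough to $\mathcal O$ satisfies

$$\operatorname{dist}(\xi(t),\mathcal O)\le C_1e^{-\beta t}\operatorname{dist}(\xi(0),\mathcal O)\qquad(t\ge0).\tag{12}$$

*Step 6: the iterates stay near the orbit.* Choose $r>0$ so small that (12) applies within distance $r$ of $\mathcal O$, and that the closed $(C_1+2)r$-neighborhood of $\mathcal O$ contains no equilibrium of the reference game. Choose $t_1>0$ with $C_1e^{-\beta t_1}\le1/2$.

There is $\eta\in(0,1)$ such that the following two statements hold whenever $\|\theta\|_2\le\eta$ and $\mathcal S$ is within Hausdorff distance $\eta$ of $\mathcal S^\circ=\prod_i\mathcal S_i^\circ$.

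- (a) The set $\mathcal E$ does not meet the closed $(C_1+2)r$-neighborhood of $\mathcal O$.
- (b) Suppose that a realization of (1) starts within $r$ of $\mathcal O$ and has defect at most $\eta$ relative to $H^\circ$. Then its interpolation stays within $(C_1+1)r$ of $\mathcal O$ on $[0,t_1+1]$, and within $r$ on $[t_1,t_1+1]$.

Indeed, if (a) failed for a sequence $\eta\to0$, passing to the limit in the equilibrium inequalities would give an equilibrium of the reference game in that neighborhood. If (b) failed for such a sequence, Lemma VII.1 would give a solution violating (12).

In (b) the steps are smaller than one, so some iterate has its time in $[t_1,t_1+1]$. The tail starting there has no larger defect, and (b) applies again. By induction, all iterates stay within $(C_1+1)r$ of $\mathcal O$. By (a), they stay at distance at least $r$ from $\mathcal E$.

Now choose full-dimensional polytopes $\mathcal S_i\supseteq\mathcal S_i^\circ$ whose product is within $\eta$ of $\mathcal S^\circ$. As initial profiles, take the interior points of $\mathcal S$ at distance less than $r$ from $\mathcal O$. The defect of (1) relative to $H^\circ$ is at most

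$$\Big(\sum_k(\tau^k)^2\Big)^{1/2}+\|H-H^\circ\|+2\sup_l\Big\|\sum_{k\le l}\tau^k(H^k-H)\Big\| .$$

The middle term is $O(\|\theta\|_2)$. Choose $r_0\le\min(r,\eta)$ so that it is at most $\eta/3$ whenever $\|\theta\|_2<r_0$.

By Kolmogorov's maximal inequality, applied to each coefficient, the last term exceeds $\eta/3$ with probability at most $C_0\sum_k(\tau^k)^2$. The constant $C_0$ does not depend on the steps, the initial profile or $\theta$ in this range.

Finally, enlarge $C_0$ so that $C_0\ge9/\eta^2$. Then either the first term is at most $\eta/3$, or the claimed probability bound is trivial. This proves the theorem. ∎
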